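# Sharp mesh complexity and the network limit of filtered SIMP heat conduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local mesh refinement can gain in the standard heat-conduction benchmark of topology optimization, with SIMP exponent $p>1$ and a Helmholtz filter. We find the least compliance among all designs, among piecewise constant designs on a uniform mesh, and among piecewise constant designs on the best bisection mesh with $N$ elements. Upper and lower bounds agree up to constants that are independent of $N$, the volume fraction, the filter length and the contrast. The exponents $p=2$ and $p=3$ are critical. For $p<2$, adaptivity reduces the required number of elements to its square root. For the customary $p=3$ at high contrast, it saves exactly the fourth power of a logarithm. We also prove that, at small volume fraction, optimal designs converge to optimal branched transport networks, and we compute the limit energy explicitly.

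**Mathematics Subject Classification.** 49J45, 49Q10, 49Q22, 65N50, 74P15

## 1 Introduction

This paper concerns the design problem

$$
f_*:=\min\Big\{f(z):=\int_\Omega u\,dx\ :\ 0\le z\le1,\ \int_\Omega z\,dx=v\Big\}\tag{1}
$$

on $\Omega=(0,1)^2$, where the temperature $u$ and the filtered density $\rho=\mathbb Fz$ solve

$$
-\operatorname{div}(K(\rho)\nabla u)=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad K(\rho)\nabla u\cdot n=0\ \text{ on }\Gamma_N,\tag{2}
$$

$$
-\ell^2\Delta\rho+\rho=z\ \text{ in }\Omega,\qquad\nabla\rho\cdot n=0\ \text{ on }\partial\Omega.\tag{3}
$$

Here $K(\rho)=\kappa+(1-\kappa)\rho^p$ is the SIMP law. This is the benchmark of [12] with the filter of [14].

Antil, Baraldi, Khandelwal and Kouri [2] treat (1) with $p=3$ by a trust-region method that refines the mesh during optimization and keeps $z$ piecewise constant on it. The refinement follows the fine features of the design, and both of their runs end at the imposed limit of 150,000 degrees of freedom. This raises a question that convergence theory does not address: *how many elements does a good design need, and how many of them can adaptivity save?*

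We answer it for all parameters. Let $f_N^{\rm un}$ and $f_N^{\rm ad}$ be the least compliances attainable on a uniform mesh and on an arbitrary bisection mesh with $N$ elements. For $p=3$ and $\kappa\le v^3$, as in both examples of [2], Theorem 1 reads

$$
f_*\asymp\frac1v+\frac{\ell^2\log^4(e/\ell)}{v^3},\qquad f^{\rm un}_N\asymp f_*+\frac{\log^4N}{v^3N},\qquad f^{\rm ad}_N\asymp f_*+\frac1{v^3N}.
$$

The logarithms come from branched transport, in which a branch carrying flux $m$ costs $m^\gamma$ per unit length. The filter and a uniform mesh both lead to $\gamma=2/(p+1)$, whereas a budget of elements leads to $\gamma=1/p$. In the plane, the critical exponent is $1/2$ [6, 20]. Theorem 2 makes the connection exact for the filter by identifying the limit of (1), including its constant.

For fixed parameters, existence and finite-element convergence for filtered SIMP are studied in [9, 16], and adaptive meshes have long been used in practice, e.g., in [17]. These works do not quantify the dependence on $v$, $\kappa$ and $\ell$. Hierarchical conductors were proposed by Bejan [5]. Yan, Wang and Sigmund [21] observed that lamellar designs outperform trees when fine features are allowed. Scaling laws for compliance with a perimeter penalty appear in [13]. To our knowledge, matching bounds were not known for any of the three quantities above.

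For discrete networks, the passage from a concave material cost to a concave flux cost is classical [4, 8], and the critical logarithm on a lattice was established in [3]. Our upper bound adapts the dyadic constructions of this literature [6, 20]. Existing continuum approximations of branched transport use a gradient penalty [15, 19] or mollify the multiplicity of an irrigation plan [10]. Problem (1) does neither. Its only regularization is the inequality $\ell^2\Delta\rho\le\rho$, which does not restrict to lines, so beaded or wavy branches might conduct better than straight ones. We exclude this by an explicit calibration, built on the classical ideas of a field of extremals and the Modica–Mortola inequality.

Section 2 collects two properties of the filter. Section 3 proves the scaling laws, and Section 4 derives the network limit. Section 5 translates the results into element counts and returns to the examples of [2].

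## 2 Preliminary Results

We impose the following conditions throughout.

**Assumption 1 (Problem Data).** The exponent satisfies $p>1$, and $\kappa\in(0,\frac12]$, $v\in(0,1)$, $\ell\in(0,1]$. The set $\Gamma_D$ is a closed arc of $\partial\Omega$, $\Gamma_N$ is the complementary arc, and both have positive length.

Constants hidden in $\lesssim$ and $\asymp$ depend only on $p$ and $\Gamma_D$. We abbreviate

$$
\alpha=\frac2{p+1},\qquad\bar\kappa=\kappa+v^p,\qquad\Theta=\Big(\frac{\bar\kappa}{v^p}\Big)^{1/(p-1)}\ge1 .
$$

The constant design $z\equiv v$ has compliance $\asymp1/\bar\kappa$.

For $\gamma\in\{\alpha,1/p\}$, let $\omega_\gamma(s)=1$ if $s\ge1$, and for $0<s\le1$ let

$$
\omega_\gamma(s)=\begin{cases}s^{2/\gamma-2},&\gamma>1/2,\\ s^2\log^4(e/s),&\gamma=1/2,\\ s^2,&\gamma<1/2.\end{cases}
$$

Multiplying $s$ by a constant changes $\omega_\gamma(s)$ by a bounded factor. The letter $w$ always ranges over the dyadic numbers $1,\frac12,\frac14,\dots$. For $s\le1$, summing a geometric series gives

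$$
s^2\le\omega_\gamma(s)\asymp s^{2/\gamma-2}I_\gamma(s)^{2/\gamma},\qquad\text{where }I_\gamma(s):=\sum_{w\ge s}w^{2\gamma-1}.\tag{4}
$$

Let $\mathcal U=\{\varphi\in H^1(\Omega):\varphi|_{\Gamma_D}=0\}$. Let $u_0$ solve (2) with $K\equiv1$, and put $g=\nabla^\perp u_0$. Since $\Omega$ is simply connected and $\Gamma_N$ is connected, the fields in equilibrium with the source are $\nabla u_0+\nabla^\perp\psi$, where $\psi\in H^1(\Omega)$ vanishes on $\Gamma_N$. The primal and complementary energy principles therefore read

$$
f(z)=\max_{0\ne\varphi\in\mathcal U}\frac{(\int_\Omega\varphi)^2}{\int_\Omega K(\rho)|\nabla\varphi|^2}=\min_{\psi|_{\Gamma_N}=0}\int_\Omega\frac{|\nabla\psi-g|^2}{K(\rho)}.\tag{5}
$$

If $z$ and $\rho$ are extended to $\mathbb R^2$ by repeated even reflection, then $\rho=G_\ell*z$. Here $G_\ell=\ell^{-2}G(\cdot/\ell)$ and $G$ is the fundamental solution of $1-\Delta$. The kernel $G$ is positive and radially decreasing, has a logarithmic singularity, and decays exponentially. Moreover, $\nabla G\in L^1$ and $\int_{\mathbb R}G(x_1,y)\,dx_1=\frac12e^{-|y|}$. In particular,

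$$
0<\rho\le1,\qquad\int_\Omega\rho=v,\qquad\|\nabla\rho\|_{L^1(\Omega)}\lesssim v/\ell .
$$

The map $\mathbb F:L^2(\Omega)\to C(\bar\Omega)$ is compact, so (1) has a minimizer.

Let $\mathbb T$ be the set of conforming meshes obtained by newest-vertex bisection from the two-triangle mesh of $\Omega$, with the diagonal as refinement edge. We use the closure estimate of [7]: the number of triangles added by successive refinements is at most a constant times the total number of marked triangles. For a triangle $T$, we set

$$
h_T=|T|^{1/2},\qquad\rho_T=\Big(\frac1{|T|}\int_T\rho^p\Big)^{1/p}.
$$

Our first result says that $\rho$ cannot concentrate below the mesh size or below the filter length.

**Proposition 1.** *Let $z$ be feasible and $\mathcal T\in\mathbb T$. Suppose that either (a) $z$ is piecewise constant on $\mathcal T$, or (b) $\mathcal T$ is uniform with $h_T\asymp\ell$. Then*

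$$
\sum_{T\in\mathcal T}|T|\rho_T\lesssim v.\tag{6}
$$

*Proof.* (a) Let $\Omega_T$ be the union of the triangles touching $T$, and let $Z$ be the maximum of $z$ on $\Omega_T$. By shape regularity, each $x\in T$ is the center of a disc $B$ of radius $\asymp h_T$ with $B\cap\Omega\subset\Omega_T$. After reflection, $\ell^2\Delta\rho\ge\rho-Z$ in $B$, so $(\rho-Z)_+$ is subharmonic there. Hence

$$
\rho(x)\le Z+\frac1{|B|}\int_B\rho\lesssim\frac1{|T|}\int_{\Omega_T}(z+\rho).
$$

The patches $\Omega_T$ have bounded overlap, which gives (6).

(b) By Minkowski's inequality, the left side of (6) is at most a constant times

$$
v\,\sup_{\xi}\sum_Q\ell^{2-2/p}\|G_\ell(\cdot-\xi)\|_{L^p(Q)},
$$

where $Q$ runs through the squares of the grid extended to $\mathbb R^2$. The sum is bounded because $G\in L^p$ decays exponentially. $\square$

The second result supplies the sharp constant in Section 4. The function $1-V$ will serve as a multiplier for the constraint $z\ge0$.

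**Proposition 2.** *There are $C^1$ functions $V$ and $\Phi$ of $(t,y)\in(0,\infty)\times\mathbb R$, with $0<V\le1$, such that*

$$
(d\Phi)^2\le4tV\Big(\frac{dy^2}{p^2t^p}+dV\,dt\Big)\tag{7}
$$

*as quadratic forms. Moreover, $\Phi$ is odd in $y$ and $0<\partial_y\Phi\le2|y|^{\alpha-1}$. As $t\to0$,*

$$
\Phi(t,\cdot)\to\Phi_0\ \text{ in }C^1_{\rm loc}(\mathbb R\setminus\{0\}),\qquad\Phi_0(y):=\tfrac{p+1}p\operatorname{sgn}(y)|y|^\alpha .
$$

*Proof.* On $\{y\ge0\}$, introduce coordinates $b>0$ and $\theta\in(0,1]$ by

$$
t=b\theta,\qquad y=b^{1/\alpha}(1-\theta^p).
$$

This is a diffeomorphism, because $y/t^{1/\alpha}=\theta^{-1/\alpha}(1-\theta^p)$ has negative derivative and range $[0,\infty)$. Define

$$
V=\theta^{p-1}+(p-1)\theta\int_\theta^1r^{p-3}\,dr,\qquad P=\int_\theta^1V,\qquad S=\frac{p+1}{2p}(1-\theta^p),\qquad\Phi=2bP .
$$

Then $V'=(p-1)\int_\theta^1r^{p-3}dr\ge0$ and $V(1)=1$. Furthermore,

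$$
V=\theta^{p-1}+\theta V',\qquad2P=2S-\theta^2V'.
$$

The second identity holds because both sides vanish at $\theta=1$ and have derivative $-2V$. In particular, $\theta^{p-1}\le V\le1$ and $0\le P\le S$. Since $V'(1)=P(1)=0$, the even extension of $V$ and the odd extension of $\Phi$ to $y<0$ are $C^1$.

With $X=b\,d\theta$ and $Y=db$, we have

$$
dt=X+\theta Y,\qquad dy=p\,b^{(p-1)/2}(SY-\theta^{p-1}X),\qquad d\Phi=2(PY-VX).
$$

Therefore

$$
\begin{aligned}
t\Big(\frac{dy^2}{p^2t^p}+dV\,dt\Big)&=\theta^{1-p}(SY-\theta^{p-1}X)^2+\theta V'X(X+\theta Y)\\
&=VX^2-2PXY+\theta^{1-p}S^2Y^2 .
\end{aligned}
$$

The right side of (7) minus the left side is thus $4(V\theta^{1-p}S^2-P^2)Y^2$, which is nonnegative.

Setting $dt=0$ gives

$$
\partial_y\Phi=\frac{2(P+\theta V)}{p(S+\theta^p)}\,b^{-(p-1)/2}.
$$

The stated bound follows from $P+\theta V\le1$, $p(S+\theta^p)\ge1$ and $b\ge y^\alpha$. Finally, as $t\to0$ we have $\theta\to0$, $b\to y^\alpha$ and $P,S\to\frac{p+1}{2p}$, locally uniformly in $y>0$. This gives the convergence of $\Phi$ and $\partial_y\Phi$. $\square$

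## 3 Adaptive and Uniform Meshes

For $N\ge2$, let $f_N^{\rm ad}$ be the minimum of $f$ over the feasible designs that are piecewise constant on some $\mathcal T\in\mathbb T$ with at most $N$ triangles. For $N=2\cdot4^k$, let $f_N^{\rm un}$ be the corresponding minimum on the uniform mesh of width $2^{-k}$. In both cases $f$ is the exact objective.

All three lower bounds come from one observation: the heat produced in a disc must cross its boundary, and each flux level can serve only one range of radii efficiently.

**Proposition 3.** *Let $z$ be feasible, and let $\mathcal T\in\mathbb T$ satisfy (6). Put*

$$
e=K(\rho)|\nabla u|^2,\qquad e_T=\int_Te,\qquad m_T=(e_T\rho_T^p)^{1/2}.
$$

*If $\gamma\in\{\alpha,1/p\}$ and $s>0$ satisfy*

$$
\sum_Th_Tm_T^\gamma\lesssim s^{\gamma-1}(\bar\kappa f(z))^{\gamma/2},\tag{8}
$$

*then $\bar\kappa f(z)\gtrsim\omega_\gamma(s)$.*

*Proof.* Write $f=f(z)=\int_\Omega e$. For a constant $L\ge1$ to be chosen, call $T$ heavy if $\rho_T>Lv$. By (6), the heavy triangles have total area $\lesssim1/L$.

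The flux $\sigma=K(\rho)\nabla u$ satisfies $|\sigma|\le(\kappa^{1/2}+\rho^{p/2})e^{1/2}$. Hence

$$
|\sigma|\le\sigma_0+\sum_{T\text{ heavy}}\sigma_T,\qquad\sigma_T:=\mathbf 1_T\,\rho^{p/2}e^{1/2},
$$

where $\sigma_0$ collects the remaining terms. The Cauchy–Schwarz inequality gives

$$
\int\sigma_T\le h_Tm_T,\qquad\int\sigma_0\le2L^{p/2}(\bar\kappa f)^{1/2}.
$$

Fix $w$, and let $C_x$ be the circle of radius $w/4$ about $x\in(\frac14,\frac34)^2$. Since $\operatorname{div}\sigma=-1$, the divergence theorem gives $\pi w^2/16\le\int_{C_x}|\sigma|$ for almost every $x$. Consequently,

$$
\frac{\pi w^2}{16}\le\int_{C_x}\sigma_0+\sum_{T\text{ heavy}}\min\Big\{\int_{C_x}\sigma_T,\ w^2\Big\}.
$$

We integrate in $x$. By Fubini's theorem, $\int\!\int_{C_x}\sigma_T\,dx\lesssim wh_Tm_T$. The centers for which $C_x$ meets $T$ form a set of area $\lesssim h_T(w+h_T)$. After division by $w$, we obtain

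$$
w\lesssim L^{p/2}(\bar\kappa f)^{1/2}+\sum_Th_T\min\{m_T,w^2\}+w\sum_{T\text{ heavy}}|T| .
$$

Fix $L$ so large that the last term can be absorbed on the left. The first term may be replaced by its minimum with $w$, so

$$
w\lesssim w^{1-\gamma}(\bar\kappa f)^{\gamma/2}+\sum_Th_T\min\{m_T,w^2\}.\tag{9}
$$

We may assume $s\le1$, since (8) for some $s>1$ implies (8) for $s=1$. Multiply (9) by $w^{2\gamma-2}$ and sum over $w\ge s$. Because $0<\gamma<1$, we have $\sum_ww^{2\gamma-2}\min\{m,w^2\}\lesssim m^\gamma$. Together with (8), this yields $I_\gamma(s)\lesssim s^{\gamma-1}(\bar\kappa f)^{\gamma/2}$. The claim follows from (4). $\square$

The matching designs place material along the lines of nested dyadic grids.

**Proposition 4.** *Let $s\in(0,1]$. For each $w\ge s$, let $h_w$ be a dyadic number with $\max\{\ell,vw\}\le h_w\le w$. Then there is a feasible design $z$ with*

$$
f(z)\lesssim\frac{s^2}{\bar\kappa}+\frac1{v^p}\Big(\sum_{w\ge s}\big(w^{3-p}h_w^{p-1}\big)^{1/(p+1)}\Big)^{p+1}.\tag{10}
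$$

*It is piecewise constant on the uniform mesh of width $\min_wh_w$, and also on a mesh in $\mathbb T$ with $\lesssim\sum_{w\ge s}(wh_w)^{-1}$ triangles.*

*Proof.* For a dyadic square $Q$ of side $w\ge s$, let $U_Q=\{x\in Q:\operatorname{dist}(x,\partial Q)<h_w\}$. Let $U_w$ be the union of these collars over all squares of side $w$. Then $v\le h_w/w\le|U_w|\le4h_w/w$. For positive weights $\theta_w$ with sum one, define

$$
z=\frac v2+\sum_{w\ge s}\zeta_w\mathbf 1_{U_w},\qquad\zeta_w=\frac{v\theta_w}{2|U_w|}\le\frac{\theta_w}2 .
$$

This design is feasible. Each point of $U_w$ lies in a square of side $\ell$ contained in $\overline{U_w}$, so $\mathbb F\mathbf 1_{U_w}\gtrsim\mathbf 1_{U_w}$. Hence

$$
K(\rho)\gtrsim\bar\kappa+\sum_{w\ge s}\zeta_w^p\mathbf 1_{U_w}.\tag{11}
$$

Let $\varphi\in\mathcal U$, and let $\varphi_Q$ be its mean over $\partial Q$. We claim that

$$
\int_{\partial Q}|\varphi-\varphi_Q|\lesssim\frac w{h_w}\int_{U_Q}|\nabla\varphi|.\tag{12}
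$$

Indeed, $U_Q$ is the union of four rectangles $R$ of size $w\times h_w$. In each, the mean of $\varphi$ over a short cross-section varies by at most $h_w^{-1}\int_R|\nabla\varphi|$ along $R$. This mean differs from the trace on the outer side by at most $\int_R|\nabla\varphi|$ in $L^1$. Adjacent rectangles share a corner square, and the mean of $\varphi$ over that square lies in the range of the cross-sectional means of both. This proves (12).

Now decompose $\int_\Omega\varphi$ into three kinds of terms:

- The differences $\int_Q\varphi-|Q|\varphi_Q$ on the smallest squares. Each is $\lesssim s\int_Q|\nabla\varphi|$ by the trace and Poincaré inequalities.
- The increments $|Q|(\varphi_Q-\varphi_{\hat Q})$, where $\hat Q$ is the parent of $Q$. These are controlled by (12), because half of $\partial Q$ lies in $\partial\hat Q$.
- The mean $\varphi_\Omega$. It is controlled by (12), because $\varphi=0$ on $\Gamma_D$.

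Altogether,

$$
\Big|\int_\Omega\varphi\Big|\lesssim\int_\Omega\Big(s+\sum_{w\ge s}\frac{w^2}{h_w}\mathbf 1_{U_w}\Big)|\nabla\varphi| .
$$

We apply the Cauchy–Schwarz inequality, (5), (11) and the pointwise inequality $(\sum a_i)^2/\sum k_i\le\sum a_i^2/k_i$. This gives

$$
f(z)\lesssim\frac{s^2}{\bar\kappa}+\sum_{w\ge s}\frac{w^4|U_w|}{h_w^2\zeta_w^p}\lesssim\frac{s^2}{\bar\kappa}+\sum_{w\ge s}\frac{w^{3-p}h_w^{p-1}}{(v\theta_w)^p}.
$$

Choosing $\theta_w$ proportional to $(w^{3-p}h_w^{p-1})^{1/(p+1)}$ proves (10).

Each $U_w$ is, up to a null set, a union of dyadic squares of side $h_w$. This proves the statement on uniform meshes.

For the adaptive mesh, subdivide every dyadic square that, for some $w\ge s$, has side larger than $h_w$ and touches a line of the grid of width $w$. This family is closed under taking parents, and $z$ is constant on the leaves of the resulting quadtree. For given $w$, the number of such squares of side $r$ is at most $r^{-2}$ if $r\ge w$, and $\lesssim(rw)^{-1}$ if $h_w<r<w$. The family therefore has $\lesssim\sum_w(wh_w)^{-1}$ members. Triangles of generation $2k$ are halves of dyadic squares of side $2^{-k}$. Proceeding from coarse to fine, we thus realize each subdivision by marking at most six triangles. The closure estimate finishes the proof. $\square$

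Combining the two propositions gives our first main result.

**Theorem 1 (Scaling Laws).** *Under Assumption 1,*

$$
f_*\asymp\frac1{\kappa+v}+\frac{\omega_\alpha(\Theta\ell)}{\bar\kappa},
$$

$$
f_N^{\rm un}\asymp f_*+\frac{\omega_\alpha\big(\Theta/\sqrt N\big)}{\bar\kappa},\qquad\qquad f_N^{\rm ad}\asymp f_*+\frac{\omega_{1/p}\big(\sqrt{\Theta/N}\big)}{\bar\kappa}.
$$

*Proof.* We use $v^{-p}=\Theta^{p-1}/\bar\kappa$ repeatedly.

*Lower bounds.* Since $\int_\Omega K(\rho)\le\kappa+v$, a fixed Lipschitz test function in (5) gives $f(z)\gtrsim1/(\kappa+v)$.

If $\mathcal T$ is uniform with $h_T=h$ and (6) holds, then Hölder's inequality gives

$$
\sum_Thm_T^\alpha=h\sum_Te_T^{\frac1{p+1}}\rho_T^{\frac p{p+1}}\lesssim\big(f(z)\,v^ph^{1-p}\big)^{\frac1{p+1}}=(\Theta h)^{\alpha-1}(\bar\kappa f(z))^{\alpha/2}.
$$

Thus $\bar\kappa f(z)\gtrsim\omega_\alpha(\Theta h)$ by Proposition 3. Proposition 1(b) yields the lower bound for $f_*$. Proposition 1(a) and $f_N^{\rm un}\ge f_*$ yield the one for $f_N^{\rm un}$.

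If $z$ is piecewise constant on any $\mathcal T\in\mathbb T$ with at most $N$ triangles, then Proposition 1(a) and Hölder's inequality give

$$
\sum_Th_Tm_T^{1/p}=\sum_Te_T^{\frac1{2p}}(|T|\rho_T)^{\frac12}\lesssim f(z)^{\frac1{2p}}v^{\frac12}N^{\frac{p-1}{2p}}=\big(\sqrt{\Theta/N}\big)^{\frac1p-1}(\bar\kappa f(z))^{\frac1{2p}}.
$$

Proposition 3 with $\gamma=1/p$ yields the lower bound for $f_N^{\rm ad}$.

*Upper bounds.* The constant design is admissible on every mesh. It suffices if $\kappa\ge v$, or if the number $s$ chosen below exceeds one. We exclude these cases, so that $1/v\asymp1/(\kappa+v)$.

Let $d=\ell$ for $f_*$, and $d=\max\{\ell,2^{-k}\}$ for $f_N^{\rm un}$. Take $s=\Theta d$, and let $h_w$ be $\max\{d,vw\}$ rounded up to a dyadic number. Since $(3-p)/(p+1)=2\alpha-1$, the estimates (10) and (4) give

$$
f(z)\lesssim\frac{s^2}{\bar\kappa}+\frac{d^{p-1}}{v^p}I_\alpha(s)^{p+1}+\frac1v\Big(\sum_ww^\alpha\Big)^{p+1}\lesssim\frac{\omega_\alpha(\Theta d)}{\bar\kappa}+\frac1v .
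$$

For $f_N^{\rm ad}$, let $N'=cN$ with a small constant $c$. Put $s'=\sqrt{\Theta/N'}$, $s=\max\{\Theta\ell,s'\}$ and $I=I_{1/p}(s')$. Let $h_w$ be

$$
\max\big\{\ell,\ vw,\ \min\{w,\ Iw^{-2/p}/N'\}\big\}
$$

rounded up to a dyadic number. Then

$$
\sum_{w\ge s}\frac1{wh_w}\le\sum_{w\ge s'}\Big(w^{-2}+\frac{N'}Iw^{2/p-1}\Big)\le3N',
$$

so the mesh of Proposition 4 has at most $N$ triangles if $c$ is small. In (10), the entries $\ell$ and $vw$ contribute $\lesssim f_*$ as before. Since $3-p-2(p-1)/p=(p+1)(2/p-1)$, the third entry contributes at most a constant times

$$
v^{-p}(I/N')^{p-1}I^{p+1}=\frac{(s')^{2p-2}I^{2p}}{\bar\kappa}\asymp\frac{\omega_{1/p}(s')}{\bar\kappa}.
$$

Finally, $s^2\le\omega_\alpha(\Theta\ell)+\omega_{1/p}(s')$ by (4). $\square$

The lower bound for $f_N^{\rm ad}$ uses only conformity and shape regularity. It therefore holds for every conforming triangulation, with a constant depending on the smallest angle, whichever estimator or optimizer produced the mesh.

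## 4 Network Limit

We now determine the exact asymptotics when the branches and the background both contribute at leading order.

**Assumption 2 (Dilute Regime).** The exponent $p$ and the arc $\Gamma_D$ are fixed. The parameters $(\kappa,v,\ell)$ depend on an index $n\to\infty$, and

$$
\ell\to0,\qquad v/\ell\to0,\qquad\Lambda_n:=\kappa\ell^{p-1}v^{-p}\to\Lambda\in(0,\infty).
$$

In the limit, the stream function in (5) jumps across a branch by the flux that the branch carries. We use the notation of [1] for functions of bounded variation. Let $\mathcal A$ be the set of measurable $\psi:\Omega\to\mathbb R$ whose truncations $\psi^L=\max\{-L,\min\{\psi,L\}\}$, $L\in\mathbb N$, belong to $SBV(\Omega)$. We set $\nabla\psi=\nabla\psi^L$ on $\{|\psi|<L\}$.

Define $m^L=|[\psi^L]|$ on the jump set of $\psi^L$, $m^L=2^{(1-p)/2}|\psi^L|$ on $\Gamma_N$, and $m^L=0$ elsewhere. These functions increase to a limit $m$ as $L\to\infty$. The limit energy is

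$$
\mathcal E(\psi)=\frac1\Lambda\int_\Omega|\nabla\psi-g|^2\,dx+c_pM(\psi)^{p+1},\qquad M(\psi)=\int m^\alpha\,d\mathcal H^1,\qquad c_p=p\,2^{p-1}.
$$

The first term is the dissipation in the background, and $M$ is the branched transport cost of the network.

For a feasible design, put $t=\ell\rho/v$ and $\delta=(\Lambda_n\ell)^{1/p}$. Then $\int_\Omega t=\ell$, $\delta\to0$ and $\kappa\to0$. Recall that $|\xi|^2/(k_1+k_2)$ is the minimum of $|\xi_1|^2/k_1+|\xi_2|^2/k_2$ over $\xi_1+\xi_2=\xi$. Hence (5) becomes

$$
\hat f(z):=\frac{v^p}{\ell^{p-1}}f(z)=\min\Big\{\int_\Omega\frac{|A-g|^2}{\Lambda_n}+\frac{\ell|B|^2}{(1-\kappa)t^p}\ :\ A+B=\nabla\psi,\ \psi|_{\Gamma_N}=0\Big\}.\tag{13}
$$

**Proposition 5.** *Let Assumption 2 hold. Let $z_n$ be feasible designs such that $\hat f(z_n)$ converges to a finite limit and $(z_n/v)\,dx\to\mu$ weakly\* on $\bar\Omega$. Then there is $\psi\in\mathcal A$ with $\mathcal E(\psi)\le\lim\hat f(z_n)$. If equality holds and $M(\psi)>0$, then $\mu=m^\alpha\mathcal H^1/M(\psi)$.*

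*Proof.* Let $(\psi_n,A_n,B_n)$ attain (13), and put

$$
e_n=\frac{|A_n|^2}{\Lambda_n}+\frac{\ell|B_n|^2}{t^p}\ \ge\ \frac{\ell|\nabla\psi_n|^2}{(t+\delta)^p}.\tag{14}
$$

Along a subsequence, $A_n\rightharpoonup A$ in $L^2$ and $e_n\,dx\to\nu$ weakly\* on $\bar\Omega$. We may also assume that $A_n^L:=\mathbf 1_{\{|\psi_n|<L\}}A_n\rightharpoonup A^L$ for each $L$. The filter is a self-adjoint approximate identity, so $(t/\ell)\,dx\to\mu$.

Weak lower semicontinuity gives $\nu\ge\Lambda^{-1}|A|^2dx$. Expanding $|A_n-g|^2$, we find

$$
\lim\hat f(z_n)\ge\frac1\Lambda\int_\Omega|A-g|^2+\nu^s(\bar\Omega),\tag{15}
$$

where $\nu^s$ is the singular part of $\nu$. For $\lambda>0$, write $\nu_\lambda=\lambda^2p^{-2}\nu+\mu$.

*Step 1: a local inequality.* Fix $L$, $\lambda>0$, $c\in\mathbb R$ and $0\le\chi\in C^1(\bar\Omega)$. Put $\phi_n=\psi_n^L$, and evaluate $V$ and $\Phi$ from Proposition 2 at $(t+\delta,\lambda(\phi_n-c))$. For each $n$ this argument ranges in a compact subset of $(0,\infty)\times\mathbb R$, so both compositions lie in $H^1(\Omega)$.

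Test (3) with $\chi(1-V)/v\ge0$. Since $z_n\ge0$ and $\|\nabla t\|_{L^1}\lesssim1$, we get

$$
\int_\Omega\chi\Big(\ell\,\nabla V\cdot\nabla t+\frac{tV}\ell\Big)\le\int_\Omega\chi\frac t\ell+O(\ell).
$$

Add $\int\chi\,\ell\lambda^2|\nabla\phi_n|^2p^{-2}(t+\delta)^{-p}$ to both sides. By (7), applied to each partial derivative, the left side is then at least

$$
\int_\Omega\chi\Big(\frac{\ell|\nabla\Phi|^2}{4(t+\delta)V}+\frac{tV}\ell\Big).
$$

Young's inequality and (14) yield

$$
\limsup_n\int_\Omega\chi\Big(\frac t{t+\delta}\Big)^{1/2}|\nabla\Phi|\le\int\chi\,d\nu_\lambda.\tag{16}
$$

Next, let $\varepsilon>0$, and let $H\in C^1(\mathbb R)$ satisfy $H(0)=0$ and $0\le H'\le1$. Define

$$
F_\varepsilon(y)=H\big(\Phi(\varepsilon,\lambda(y-c))\big),\qquad Y_n=H\big(\Phi(\max\{t+\delta,\varepsilon\},\lambda(\phi_n-c))\big).
$$

The set $E_n=\{t+\delta\le\varepsilon\}$ satisfies $|\Omega\setminus E_n|\to0$. On $E_n$, we have $Y_n=F_\varepsilon(\phi_n)$ and $|B_n|\le\varepsilon^{(p-1)/2}(e_n+t/\ell)$. Off $E_n$, we have $|\nabla Y_n|\le|\nabla\Phi|$ and $t/(t+\delta)\ge1-\delta/\varepsilon$. Thus (16) gives

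$$
\begin{aligned}
&\limsup_n\int_\Omega\chi\,\big|\nabla Y_n-\mathbf 1_{E_n}F_\varepsilon'(\phi_n)A_n^L\big|\\
&\qquad\le\int\chi\,d\nu_\lambda+\varepsilon^{\frac{p-1}2}\max_{[-L,L]}|F_\varepsilon'|\int\chi\,d(\nu+\mu).
\end{aligned}\tag{17}
$$

*Step 2: compactness.* Take $H(y)=y$, $c=0$ and $\varepsilon=\lambda=\chi=1$. Then $Y_n$ is bounded in $L^\infty$ by Proposition 2, and in $BV$ by (17). Since $F_1$ is $C^1$ with positive derivative, a subsequence of $\phi_n$ converges in $L^1$ to a $BV$ function. After a diagonal argument, $\psi_n$ converges almost everywhere to some $\psi:\Omega\to[-\infty,\infty]$ with $\psi^L\in BV(\Omega)$ for all $L$. It follows that $A^L=A$ on $\{|\psi|<L\}$.

*Step 3: structure of the limit.* Write $\phi=\psi^L$, and now let $H$ vanish near zero. By Proposition 2, $F_\varepsilon$ vanishes on a neighborhood of $c$ that is independent of $\varepsilon$, and it converges in $C^1([-L,L])$ to $F=H(\Phi_0(\lambda(\cdot-c)))$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (17), we obtain

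$$
|DF(\phi)-F'(\phi)A^L\,dx|\le\nu_\lambda\quad\text{in }\Omega.\tag{18}
$$

If $c=0$, then $Y_n=0$ on $\Gamma_N$. Extending $Y_n$ by zero across $\Gamma_N$, the same passage to the limit gives

$$
|F(\phi)|\,\mathcal H^1\le\nu_\lambda\quad\text{on }\Gamma_N.\tag{19}
$$

Let $c$ and $\lambda>0$ be rational, and let $H$ run through a sequence with $H'\to1$ on $\mathbb R\setminus\{0\}$. By the chain rule in $BV$, (18) implies

$$
F'(\phi)|\nabla\phi-A^L|\,dx\le\nu_\lambda,\qquad F'(\tilde\phi)|D^c\phi|\le\nu_\lambda,
$$

where $\tilde\phi$ is the precise representative. Since $\Phi_0'(y)\to\infty$ as $y\to0$, the supremum of $F'$ over $c$ and $H$ is infinite at every point. Hence $\nabla\phi=A^L$ and $D^c\phi=0$. In particular, $\psi^L\in SBV(\Omega)$.

*Step 4: the cost of a branch.* Let $\Sigma=\bigcup_L\{m^L>0\}$, which is $\sigma$-finite for $\mathcal H^1$. Let $\bar e$ and $a$ be the Radon–Nikodym densities of $\nu$ and $\mu$ with respect to $\mathcal H^1$ restricted to $\Sigma$.

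In the jump part of (18), let $H$ tend to the identity and $c$ tend to the midpoint of the two traces. At almost every jump point, this gives

$$
2\Phi_0(\lambda m^L/2)\le\lambda^2p^{-2}\bar e+a\qquad\text{for all }\lambda>0.\tag{20}
$$

On $\Gamma_N$ we have $2\Phi_0(\lambda m^L/2)=\Phi_0(\lambda|\phi|)$, so (20) follows there from (19).

Where $m^L>0$, letting $\lambda\to0$ in (20) shows that $a>0$. Choosing $\lambda$ with $(\lambda m^L/2)^\alpha=a/2$ then gives $\bar e\ge c_p(m^L)^2/a^p$. Let $L\to\infty$. Since $\int_\Sigma a\le1$, Hölder's inequality gives

$$
c_p\Big(\int_\Sigma m^\alpha\Big)^{p+1}\le c_p\int_\Sigma\frac{m^2}{a^p}\,\Big(\int_\Sigma a\Big)^p\le\nu^s(\bar\Omega).\tag{21}
$$

The map $y\mapsto(1+|y|)^\alpha-1$ is both Lipschitz and $\alpha$-Hölder. By (21) and $|\nabla\psi^L|\le|A|$, its composition with $\psi^L$ has total variation and $L^1(\Gamma_N)$ trace bounded uniformly in $L$. By Poincaré's inequality it is bounded in $L^1(\Omega)$, so $\psi$ is finite almost everywhere. Thus $\psi\in\mathcal A$ and $\nabla\psi=A$.

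The estimates (15) and (21) now give $\mathcal E(\psi)\le\lim\hat f(z_n)$. If equality holds and $M(\psi)>0$, then both inequalities in (21) are equalities. This forces $\int_\Sigma a=1$ and $a=m^\alpha/M(\psi)$, which identifies the probability measure $\mu$. $\square$

For the converse we use an approximation result of Conti, Focardi and Iurlano [11, Theorem 1.1, Corollaries 2.1 and 2.3]. Let $\psi\in SBV(\Omega)$ satisfy $\nabla\psi\in L^2$ and $\int|[\psi]|^\alpha d\mathcal H^1<\infty$. Then there are functions $\psi_j$, each affine on the cells of a finite polygonal partition of $\Omega$, such that

$$
\psi_j\to\psi\text{ strictly in }BV,\qquad\nabla\psi_j\to\nabla\psi\text{ in }L^2,\qquad\int|[\psi_j]|^\alpha d\mathcal H^1\to\int|[\psi]|^\alpha d\mathcal H^1 .
$$

Strict convergence implies $L^1$ convergence of the boundary traces [1, Theorem 3.88]. Hence $\mathcal E(\psi_j)\to\mathcal E(\psi)$.

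**Proposition 6.** *Under Assumption 2, $\limsup_nv^p\ell^{1-p}f_*\le\mathcal E(\psi)$ for every $\psi\in\mathcal A$.*

*Proof.* Assume $\mathcal E(\psi)<\infty$. By truncation and the result just quoted, we may suppose that $\psi$ equals an affine function $\psi_i$ on each triangle $T_i$ of a finite conforming triangulation. We may also suppose that the endpoints of $\Gamma_N$ are vertices. Let $\Sigma$ be the union of the edges not contained in $\Gamma_D$, and write $M=M(\psi)$. Fix $\eta,R>0$. Constants in this proof may depend on $\psi$, $\eta$ and $R$.

*The design.* On $\Sigma$, put $a=(m^\alpha+\eta)/(M+\eta\mathcal H^1(\Sigma))$. With $r=\sqrt{v\ell}$ and $D_\xi=\Omega\cap B_r(\xi)$, define

$$
z_n=v\int_\Sigma\frac{\mathbf 1_{D_\xi}}{|D_\xi|}\,a(\xi)\,d\mathcal H^1(\xi).
$$

Then $z_n=O(v/r)\to0$, so $z_n$ is feasible for large $n$. Since $r/\ell\to0$, the function $t$ is bounded below by a positive constant within distance $R\ell$ of $\Sigma$.

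Let $\xi$ lie in the relative interior of an edge of $\Sigma$, and let $\mathbf n$ be a unit normal, pointing inward on $\Gamma_N$. The kernel representation and Fatou's lemma give

$$
\liminf_nt(\xi+\ell y\mathbf n)\ge\begin{cases}\frac12a(\xi)e^{-|y|},&\xi\in\Omega,\\ a(\xi)e^{-y},&\xi\in\Gamma_N,\ y>0.\end{cases}
$$

The additional factor two on $\Gamma_N$ comes from the mirror image.

*The stream function.* Let $\vartheta$ be the odd function with $\vartheta(y)=(1-e^{-p\min\{y,R\}})/(1-e^{-pR})$ for $y\ge0$. It satisfies

$$
\int_0^R\vartheta'(y)^2e^{py}\,dy=\frac p{1-e^{-pR}}.
$$

Let $d_i=\operatorname{dist}(\cdot,\Omega\setminus T_i)-\operatorname{dist}(\cdot,T_i)$ and $\chi_i=1+\vartheta(d_i/\ell)$, so that $\sum_i\chi_i\ge1$. Define

$$
\Psi_n=\vartheta\big(\operatorname{dist}(\cdot,\Gamma_N)/\ell\big)\,\frac{\sum_i\chi_i\psi_i}{\sum_i\chi_i}.
$$

This function is Lipschitz and vanishes on $\Gamma_N$. We insert it in (13), with $A=\nabla\psi$ and $B=\nabla\Psi_n-\nabla\psi$.

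The field $B$ is $O(1/\ell)$ and is supported within distance $R\ell$ of $\Sigma$. Discs of radius $O(\ell)$ about the vertices therefore contribute $O(\ell)$ to $\int\ell|B|^2/t^p$. Outside these discs, the strips around different edges are disjoint. In a strip, $\ell|B|(\xi+\ell y\mathbf n)$ converges to $\frac12m(\xi)\vartheta'(y)$ on an interior edge, and to $|\psi(\xi)|\vartheta'(y)$ on $\Gamma_N$. The reverse Fatou lemma yields

$$
\limsup_n\int_\Omega\frac{\ell|B|^2}{t^p}\le\frac{c_p}{1-e^{-pR}}\int_\Sigma\frac{m^2}{a^p}\le\frac{c_pM\,(M+\eta\mathcal H^1(\Sigma))^p}{1-e^{-pR}},
$$

where we used $2-\alpha p=\alpha$. Letting $\eta\to0$ and $R\to\infty$ completes the proof. $\square$

**Theorem 2 (Network Limit).** *Under Assumptions 1 and 2, $\mathcal E$ attains its minimum on $\mathcal A$, and*

$$
\lim_{n\to\infty}\frac{v^p}{\ell^{p-1}}f_*=\min_{\mathcal A}\mathcal E .
$$

*If $z_n$ are minimizers of (1), then every weak\* accumulation point of $(z_n/v)\,dx$ equals $m^{2/(p+1)}\mathcal H^1/M(\psi)$ for some minimizer $\psi$ of $\mathcal E$.*

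*Proof.* Proposition 6 bounds the upper limit by $\inf\mathcal E\le\mathcal E(0)<\infty$. Every subsequence of $z_n$ therefore has a further subsequence to which Proposition 5 applies. The resulting $\psi$ satisfies $\mathcal E(\psi)=\lim\hat f(z_n)=\inf\mathcal E$.

It remains to show that $M(\psi)>0$. Otherwise the truncations of $\psi$ lie in $H^1(\Omega)$ and vanish on $\Gamma_N$. Then $\int\nabla\psi\cdot g=0$, and so $\mathcal E(\psi)\ge\mathcal E(0)$. Since $g\ne0$, there is a function $\psi'$, affine on a small square and zero outside it, with $\int\nabla\psi'\cdot g>0$. The functional $M^{p+1}$ is homogeneous of degree two, so $\mathcal E(\varepsilon\psi')<\mathcal E(0)$ for small $\varepsilon>0$. This contradicts minimality. $\square$

## 5 Examples

### 5.1 Element Counts

Suppose that we want compliance at most $\tau/\bar\kappa$, that is, about $\tau$ times that of the constant design. Let $c_1\bar\kappa f_*\le\tau\le c_2$, with a sufficiently large constant $c_1$ and a sufficiently small constant $c_2$. Inverting Theorem 1 gives the necessary and sufficient number of elements, up to constants.

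| Exponent | Best adaptive mesh | Uniform mesh |
|---|---|---|
| $1<p<2$ | $\Theta\,\tau^{-1/(p-1)}$ | $\Theta^2\tau^{-2/(p-1)}$ |
| $p=2$ | $\Theta\,\tau^{-1}\log^4(1/\tau)$ | $\Theta^2\tau^{-2}$ |
| $2<p<3$ | $\Theta\,\tau^{-1}$ | $\Theta^2\tau^{-2/(p-1)}$ |
| $p=3$ | $\Theta\,\tau^{-1}$ | $\Theta^2\tau^{-1}\log^4(1/\tau)$ |
| $p>3$ | $\Theta\,\tau^{-1}$ | $\Theta^2\tau^{-1}$ |

If $\kappa\le v^p$, then $\Theta\asymp1$. In that case adaptivity saves a power of $1/\tau$ for $p<3$, a factor $\log^4(1/\tau)$ for $p=3$, and only a bounded factor for $p>3$.

These counts measure the elements needed to represent a design of the given quality. They do not describe the rate at which $f_N^{\rm ad}-f_*$ tends to zero for fixed parameters, and resolving the state may require further elements.

### 5.2 The Cubic Benchmark

Both heat-conduction examples of [2] satisfy Assumption 1, with $p=3$, $\kappa=10^{-3}$ and $v=0.4$ or $v=0.1$. Their constant source only rescales $f$. The corresponding values of $\Theta$ are about $1.01$ and exactly $\sqrt2$. The lower bound for $f_N^{\rm ad}$ applies to the exact objective at every iterate of their algorithm. Their computations impose a reflection symmetry. The designs of Proposition 4 have all the symmetries of the square, so Theorem 1 holds unchanged under this restriction.

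For $p=3$, the energy in Theorem 2 is

$$
\mathcal E(\psi)=\frac1\Lambda\int_\Omega|\nabla\psi-g|^2\,dx+12\Big(\int\sqrt m\,d\mathcal H^1\Big)^4 .
$$

The material per unit length of a branch is proportional to the square root of its flux. Theorems 1 and 2 together give $\min\mathcal E\asymp\log^4(e/\Lambda)$ for $\Lambda\le1$. A branch along an insulated wall costs exactly $2^{-1/2}$ times as much as an interior branch with the same flux. This quantifies the known tendency of Helmholtz-filtered designs to adhere to the boundary [18].

Theorem 2 is asymptotic, and we have not tracked the constants in Theorem 1. The results therefore describe how the benchmark depends on its parameters, and do not predict the numerical values of a particular run.
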